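# Fixed precision MCMC estimation of a product of conditional probabilities at almost linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normalizing constant of a distribution on $\Sigma^k$ is classically estimated by writing the probability of one configuration as a product of $k$ conditional probabilities. With Markov chains of relaxation time $\varrho$, a median of products of averages attains relative precision $\varepsilon$ in order $\varrho k^2/\varepsilon^2$ steps. We reduce the cost to order $\varrho(k/\varepsilon^2)^{1+\delta}$, for every $\delta>0$. We assume that a chain is available for every set of fixed coordinates, and that the weights and the single-site conditional probabilities can be evaluated, the latter being bounded below by a constant. The chains may be nonreversible. No decay of correlations and no cooling schedule is needed. A lower bound shows that the cost is optimal up to the factor $(k/\varepsilon^2)^{\delta}$ and logarithms.

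## 0 Introduction

A basic task in statistical physics and combinatorics is to compute $Z=\sum_y w(y)$, where $w$ is a weight on $\Sigma^k$. Put $\pi=w/Z$. For any configuration $x$,
$$w(x)/Z=\pi(x_1)\,\pi(x_2\mid x_1)\cdots\pi(x_k\mid x_1,\dots,x_{k-1}).$$
Each factor is an expectation under a *pinning* of $\pi$, that is, under $\pi$ with some coordinates held fixed. This is the reduction of Jerrum, Valiant and Vazirani [9]. By the variance computation of Dyer and Frieze [6], order $k^2/\varepsilon^2$ independent samples give relative precision $\varepsilon$. Niemiro and Pokarowski [12] analysed the version based on trajectories of possibly nonreversible chains. Their median of products of averages takes order $\varrho k^2\varepsilon^{-2}\ln\alpha^{-1}$ steps at confidence level $1-\alpha$.

Two ways of avoiding the factor $k^2$ are known, and both need more than samplers for pinnings. Simulated annealing uses almost linearly many samples [16, 8], but it draws them at other temperatures or external fields. The subquadratic time algorithms of [5] use perfect local samplers, which are known under strong decay of correlations. For pinnings alone, the best published bound known to us is of order $k^2/\varepsilon^2$. Adar [1] proves this bound for arbitrary distributions. He also shows that it is optimal for estimating $\pi(x)$ from samples with pinned prefixes.

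In this paper we show that almost linear cost is attainable if any set of coordinates may be pinned and the single-site conditional probabilities are computable and bounded below. The second condition holds, for example, for Ising and Potts models on graphs of bounded degree, with bounded fields and couplings of either sign, at every fixed temperature. It excludes hard constraints. The result concerns the order of the cost, and our constants are far too large for practical use.

The method is as follows. We place the coordinates at random points of a circle and average the chain rule over all cyclic shifts. Each sample then informs us about all free coordinates at once, and $-\ln\pi(x)$ becomes a double integral of an almost monotone function plus a correction. Adaptive stratification computes the integral. Our basic tool, Theorem 3.6, expresses the correction through one centred statistic, which can be estimated with mean square of order $k$, up to logarithms (Theorem 2.9).

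Several ingredients come from earlier work. Averaging the chain rule over orders underlies the area theorem of coding theory [3]. Lemma 2.2 is a standard discrete form of the second order Stein identity, cf. [4]. The scalar part of Lemma 2.3 is the pinning lemma of [11, 15], which was applied to parallel sampling in [2]. The stratification follows [13, 14], and Lemma 3.3 uses the logarithmic factorization of the triangular matrix, cf. [10].

Section 1 contains the assumptions and results. In Section 2 we bound the bias and mean square error (MSE) of two basic estimates. Section 3 derives the integral formula. The main theorem is proved in Section 4 and the lower bound in Section 5.

## 1 Main result

Let $\Sigma$ be finite, $w>0$ and $[k]=\{1,\dots,k\}$. For $S\subseteq[k]$ and $x\in\Sigma^k$, let $\pi^{S,x}$ be $\pi$ conditioned on $\{y:y_S=x_S\}$. We make two assumptions.

**(A)** The probabilities $c_i(y)=\pi(y_i\mid y_j,\ j\ne i)$ satisfy $c_i(y)\ge\mu$ for all $i$ and $y$, with a known $\mu>0$. We can evaluate $w$ and the $c_i$.

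**(B)** For every $S$ and $x_S$ we can simulate a Markov chain on $\{y:y_S=x_S\}$ with stationary distribution $\pi^{S,x}$. Its second largest singular value in $L^2(\pi^{S,x})$ is at most a known $\lambda<1$.

Write $\varrho=(1-\lambda)^{-1}$. The spectral condition in (B) is the one used in [12]. Exact samplers correspond to $\varrho=1$.

The algorithm has the following form. The estimates $Y_1,Y_2,Y_3$ are defined in Section 4. They use only pinned chains started at $x$.

> **input:** $\varepsilon$, $m$, a state $x^0$
> **for** $l=1$ **to** $m$ **do**
> &emsp;run the unpinned chain from $x^0$ to obtain $x$
> &emsp;draw independent uniform labels $U_1,\dots,U_k\in\mathbb R/\mathbb Z$
> &emsp;compute $Y_1$ by stratified sampling of arcs
> &emsp;compute the corrections $Y_2,Y_3$ by plain averaging
> &emsp;put $Z_l=w(x)\exp(Y_1+Y_2+Y_3)$
> **end for**
> **output:** $\hat Z=\operatorname{med}(Z_1,\dots,Z_m)$

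**Main Theorem.** *Assume (A) and (B). For every $\delta>0$ there is $C=C(\delta,\mu)$ with the following property. For $0<\varepsilon<1$ and $0<\alpha<1/2$, the parameters can be chosen so that*
$$P(|\hat Z/Z-1|\le\varepsilon)\ge1-\alpha$$
*and the total number of steps of all chains is at most*
$$C\varrho\,(k/\varepsilon^2)^{1+\delta}\ln\alpha^{-1}.$$
*The functions $w,c_1,\dots,c_k$ are evaluated only at visited states, and at no more than $C(k/\varepsilon^2)^{1+\delta}\ln\alpha^{-1}$ of them.*

For the converse, consider any randomized algorithm which starts from $x^0$. At each step it chooses a set $S$ and a state seen before, and makes one transition of the corresponding pinned chain. It learns $w$ and all $c_i$ at every state it sees.

**1.1 Theorem.** *There are universal constants $c,C>0$ such that the following holds for $|\Sigma|=2$, $\mu=1/3$, $\varrho\ge1$, $\varepsilon\le1/2$ and $k\ge C\ln^2(k/\varepsilon)$. If such an algorithm has relative precision $\varepsilon$ with probability at least $3/4$ whenever (A) and (B) hold, then its worst case number of steps is at least*
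$$c\,\varrho\,k\varepsilon^{-2}/\ln^2(k/\varepsilon).$$

It is enough to prove the Main Theorem with exponent $1+5\delta$, for $\delta\le1$. In Sections 2–4 we put
$$N=k/\varepsilon^2,\quad D=\lceil N^\delta\rceil,\quad R=\lceil34/\delta\rceil,\quad H=\lceil34\log_2N\rceil,\quad\tau=N^{-5},\quad\beta=\ln(1/\mu).$$
Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\delta$ and $\mu$. Note that $|\Sigma|\le1/\mu$ and $k\le N$. By decreasing $\varepsilon$ we may assume that $N$ exceeds any given constant.

## 2 Bias and MSE of the basic estimates

Let $p_{ib}(S)$ be the conditional probability that coordinate $i$ equals $b$, given $x_{S\setminus i}$, and let $p_i=p_{ix_i}$. By (A), $p_{ib}\ge\mu$. Write $s_i=1(i\in S)$ and $\Delta_jf(S)=f(S\cup j)-f(S\setminus j)$. Put
$$I(S)=-\ln\pi\{y:y_S=x_S\},\qquad \ell_i=\Delta_iI=-\ln p_i\in[0,\beta].$$
Our aim is to estimate $I([k])=\ln Z-\ln w(x)$. We work with three sums:
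$$g(S)=\sum_{i}\ell_i(S),\qquad G(S)=\sum_{i\notin S}\ell_i(S),\qquad L_t(S)=\sum_i(s_i-t)\ell_i(S).\tag{2.1}$$
They satisfy $(1-t)g=G+L_t$.

In this section $x\sim\pi$. Under $E_t$ the variables $s_i$ are Bernoulli$(t)$, independent of each other and of $x$. We write $\sigma^2=t(1-t)$.

### Random pinning

**2.2 Lemma.** *Let $f_i$ be functions of $(S\setminus i,\,x_{S\cup i})$ with values in a Euclidean space. Then*
$$t^2E_t\operatorname{Var}\Big(\sum_{i\notin S}f_i\,\Big|\,S,x_S\Big)\le E_t\Big\|\sum_i(s_i-t)f_i\Big\|^2\le\sigma^2\sum_iE_t\|f_i\|^2+\sigma^4\sum_{i\ne j}E_t\|\Delta_jf_i\|^2 .$$
*Here the variance of a vector is its mean squared distance from its mean.*

*Proof.* We have $t\sum_{i\notin S}f_i=(1-t)\sum_{i\in S}f_i-\sum_i(s_i-t)f_i$. The first sum on the right is determined by $(S,x_S)$, which gives the first inequality. For the second, expand the square. The diagonal terms are $\sigma^2E_t\|f_i\|^2$. For $i\ne j$, averaging over $s_i,s_j$ gives $\sigma^4E_t\langle\Delta_jf_i,\Delta_if_j\rangle$. Apply the Cauchy–Schwarz inequality. ∎

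Define $h_{ib}(y)=\mu\,1(y_i=b)/c_i(y)\in[0,1]$, and let $h(y)$ be the vector of these $k|\Sigma|$ numbers. Put
$$W(S)=\mathrm{Id}+\sum_y\pi^{S,x}(y)\,h(y)h(y)^T.$$
With $\|\cdot\|_F$ denoting the Frobenius norm, let
$$B_1(t)=\sum_{i\ne j}\sum_bE_t(\Delta_jp_{ib})^2,\qquad B_2(t)=\sum_jE_t\|\Delta_j\sqrt W\|_F^2,\qquad B=B_1+B_2 .$$

**2.3 Lemma.** *We have $\int_0^1B(t)\,dt\lesssim k\ln N$.*

*Proof.* For any function $f$ of $(S,x)$ we have $\frac d{dt}E_tf=\sum_jE_t\Delta_jf$. For $j\notin S$, the conditional means of $p_{ib}(S\cup j)$ and $W(S\cup j)$ given $x_S$ are $p_{ib}(S)$ and $W(S)$. Hence $B_1=\frac d{dt}E_t\sum_{i,b}p_{ib}^2$, and $\int B_1\le k$.

For positive definite matrices,
$$\operatorname{tr}\big[W'(\ln W'-\ln W)-W'+W\big]\ge\|\sqrt{W'}-\sqrt W\|_F^2 .$$
Indeed, expansion in the two eigenbases reduces this to the scalar inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Take $W'=W(S\cup j)$ and $W=W(S\setminus j)$. By the conditional mean property, the left side has expectation $E_t\Delta_j\operatorname{tr}(W\ln W)$. Thus $B_2\le\frac d{dt}E_t\operatorname{tr}(W\ln W)$. Finally, $W\succeq\mathrm{Id}$ and $\operatorname{tr}W\le2k|\Sigma|$, so $0\le\operatorname{tr}(W\ln W)\lesssim k\ln N$. ∎

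Put $V(t)=k/\sigma^2+B(t)$ for $\tau\le t\le1-\tau$, and $V(t)=k^2$ for other $t$. Since $|\Delta_j\ell_i|\le|\Delta_jp_i|/\mu$, the two lemmas give
$$E_tL_t^2\lesssim\sigma^2k+\sigma^4B(t),\qquad\int_0^1V(t)\,dt\lesssim k\ln N.\tag{2.4}$$
The next lemma says that $g$ is almost decreasing.

**2.5 Lemma.** *Let $S\subseteq S'$ be independent of $x$, with the pairs $(s_i,s_i')$ independent, $Es_i=t$ and $Es_i'=t'$. Then*
$$E\big(g(S')-g(S)\big)_+^2\lesssim V(t)+V(t').$$

*Proof.* Since $0\le g\le\beta k$, we may assume that $t,t'\in[\tau,1-\tau]$. Let $g^{\rm in}(S)=t^{-1}\sum_{i\in S}\ell_i(S)$ and $g^{\rm out}(S)=G(S)/(1-t)$. These equal $g+L_t/t$ and $g-L_t/(1-t)$. By (2.4), both are within $O(\sqrt{V(t)})$ of $g(S)$ in $L^2$. The same holds for $S'$ and $t'$.

Put $g^*=(1-t')^{-1}\sum_{i\notin S'}\ell_i(S)$. Given $(x,S)$, this is a sum of independent terms with mean $g^{\rm out}(S)$. Thus $E(g^*-g^{\rm out}(S))^2\le\beta^2k/(1-t')$.

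Let $\mathcal F$ be generated by $S,S',x_{S'}$. For $i\notin S'$, the quantity $E[\ell_i(S)-\ell_i(S')\mid\mathcal F]$ is a relative entropy. Therefore $E[g^*-g^{\rm out}(S')\mid\mathcal F]\ge0$. Both values of $g^{\rm in}$ are $\mathcal F$-measurable, so
$$g^{\rm in}(S')-g^{\rm in}(S)\le E\big[g^{\rm in}(S')-g^{\rm out}(S')+g^*-g^{\rm in}(S)\,\big|\,\mathcal F\big].$$
The right side has mean square $\lesssim V(t)+V(t')$. ∎

### Estimates from one trajectory

For $v\in\mathbb R^D$, let $\mathsf U_r(v)$ be the average of $\prod_{l\in A}v_l$ over all $r$-element sets $A\subseteq[D]$. With $D'=\lfloor\sqrt D\rfloor$, define an estimate of the logarithm of a mean:
$$\operatorname{lg}(v)=-\sum_{r=1}^{D'}\mathsf U_r(1-v)/r .$$

**2.6 Lemma.** *If $v_1,\dots,v_D\in[0,1]$ are i.i.d. with mean $\bar v\ge\mu$, then*
$$\operatorname{lg}(v)=\ln\bar v+\sum_{r=1}^R\frac{(-1)^{r-1}}r\,\mathsf U_r(v/\bar v-1)+\text{a remainder of }L^2\text{ norm }O(N^{-8}).$$

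*Proof.* Substitute $1-v=(1-\bar v)-\bar v(v/\bar v-1)$ and expand. The constant term is $\ln\bar v+O((1-\mu)^{D'})$. The coefficient of $\mathsf U_r(v/\bar v-1)$ is
$$\frac{(-1)^{r-1}}r\sum_{j=r}^{D'}\binom{j-1}{r-1}\bar v^r(1-\bar v)^{j-r}=\frac{(-1)^{r-1}}r\,P\big(\mathrm{Bin}(D',\bar v)\ge r\big).$$
For $r\le R$ this probability is $1-O(N^{-8})$. The terms with $R<r\le D'$ are orthogonal, with mean squares at most $\mu^{-r}/\binom Dr\le(\mu\sqrt D)^{-r}$. These sum to $O(D^{-R/2})=O(N^{-17})$. ∎

An *observation* at $S$ is made as follows. Start the chain for $\pi^{S,x}$ at $x$, and record $D$ states $y^1,\dots,y^D$ at intervals of $n=\lceil20\varrho\ln N\rceil$ steps. Compute
$$\xi_i=\operatorname{lg}\big((1(y^l_i=x_i))_l\big),\qquad\xi_i'=\operatorname{lg}\big((h_{ix_i}(y^l))_l\big),$$
$$\hat G(S)=-\sum_{i\notin S}\xi_i,\qquad\hat L_t(S)=\sum_i(s_i-t)(\xi_i'-\ln\mu-\xi_i).\tag{2.7}$$
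Let $\bar h_i$ be the mean of $h_{ix_i}$ under $\pi^{S,x}$. Then
$$\bar h_i=\mu\quad(i\notin S),\qquad\bar h_i=\mu/p_i\quad(i\in S).\tag{2.8}$$
The first formula follows by conditioning on all other coordinates. The second follows from the first, because $h_{ix_i}$ vanishes unless $y_i=x_i$. Also $\xi_i=0$ for $i\in S$. Thus $\xi_i'-\ln\mu-\xi_i$ estimates $\ell_i$ for pinned as well as free coordinates.

**2.9 Theorem.** *Let $\tau\le t\le1-\tau$. Under $E_t$ the following hold.*

1. *The biases $E[\hat G\mid x,S]-G$ and $E[\hat L_t\mid x,S]-L_t$ have $L^2$ norms $O(N^{-7})$.*
2. $E_t\big(\hat G/(1-t)-g\big)^2\lesssim V(t)$.
3. $E_t\hat L_t^2\lesssim\sigma^2(k+B(t))$.

*Proof.* Suppose first that, given $(x,S)$, the $y^l$ are i.i.d. with law $\pi^{S,x}$. Then (1) follows from Lemma 2.6. For $1\le r\le R$ put
$$X_r=\sum_{i\notin S}\prod_{l=1}^r\Big(\frac{1(y_i^l=x_i)}{p_i}-1\Big),\qquad X_r'=\sum_i(s_i-t)\prod_{l=1}^r\Big(\frac{h_{ix_i}(y^l)}{\bar h_i}-1\Big).$$
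By Lemma 2.6, Jensen's inequality and (2.4), assertions (2) and (3) follow from

(i) $E_tX_r^2\lesssim(1-t)k+(1-t)^2B_1$,

(ii) $E_t(X_r')^2\lesssim\sigma^2(k+B)$.

Let $C_{ib,jb'}$ be the covariance of $1(y_i=b)$ and $1(y_j=b')$ under $\pi^{S,x}$. The symbol $\sum^*$ denotes summation over distinct $i,j\notin S$. Put
$$K={\sum}^*\sum_{b,b'}C_{ib,jb'}^2,\qquad\kappa_{ij}=\frac{C_{ix_i,jx_j}}{p_ip_j}.$$
For such $i,j$ we have $\Delta_jp_{ib}=C_{ib,jx_j}/p_j$. Its conditional mean square given $x_S$ is at least $\sum_{b'}C_{ib,jb'}^2$. Since $\Delta_jp_{ib}$ does not depend on $s_i,s_j$,
$$E_tK\le(1-t)^2B_1(t).\tag{2.10}$$

To prove (i), note that $E[X_r^2\mid x,S]=O(k-|S|)+\sum^*\kappa_{ij}^r$. For $r\ge2$ the last sum is $O(K)$. For $r=1$, average over $(x_i,x_j)$, whose conditional law is $p_{ib}p_{jb'}+C_{ib,jb'}$. Since $\sum_{b,b'}C_{ib,jb'}=0$, the result is again $O(K)$. Now use (2.10).

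We turn to (ii). Let $\Gamma_{ij}(S)$ be the covariance of $h_{ix_i}/\bar h_i$ and $h_{jx_j}/\bar h_j$ under $\pi^{S,x}$. Then
$$E_t(X_r')^2=\sum_{i,j}E_t(s_i-t)(s_j-t)\Gamma_{ij}^r=O(\sigma^2k)+\sigma^4\sum_{i\ne j}E_t\Delta_i\Delta_j\Gamma_{ij}^r .$$
Fix $S$ containing neither $i$ nor $j$, and put $Q_{ij}=\mu^{-2}W_{ix_i,jx_j}(S)$. The product $h_{ix_i}h_{jx_j}$ vanishes unless $y_i=x_i$ and $y_j=x_j$. Hence (2.8) gives
$$\Gamma_{ij}(S)=\Gamma_{ij}(S\cup i)=\Gamma_{ij}(S\cup j)=Q_{ij}-1,\qquad\Gamma_{ij}(S\cup\{i,j\})=Q_{ij}(1+\kappa_{ij})-1 .$$
The numbers $Q_{ij}$ and $\kappa_{ij}$ are bounded, so Taylor's formula yields
$$E_t(X_r')^2=O(\sigma^2k)+t^2E_t\Big[r{\sum}^*\kappa_{ij}Q_{ij}(Q_{ij}-1)^{r-1}+O(K)\Big].\tag{2.11}$$

It remains to bound $E_t\sum^*\kappa_{ij}W_{ix_i,jx_j}^d$ for $1\le d\le r$. Let $a_{ib}(S)$ be the rows of $\sqrt{W(S)}$, so that $\|a_{ib}\|^2\le2$. Put $f_i=a_{ix_i}(S\setminus i)^{\otimes d}$. Averaging over $(x_i,x_j)$ given $(S,x_S)$ turns our sum into
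$${\sum}^*\sum_{b,b'}C_{ib,jb'}W_{ib,jb'}^d+O(K)=\operatorname{Var}\Big(\sum_{i\notin S}f_i\,\Big|\,S,x_S\Big)+O(k-|S|+K).$$
The map $a\mapsto a^{\otimes d}$ is Lipschitz on bounded sets. Therefore
$$\sum_{i\ne j}E_t\|\Delta_jf_i\|^2\lesssim\frac1{1-t}\sum_{i\ne j}E_t(1-s_i)\|\Delta_ja_{ix_i}(S)\|^2\le\frac{B_2}{1-t}.$$
By Lemma 2.2, $t^2$ times the expected conditional variance is $\lesssim\sigma^2k+t^2(1-t)B_2$. Together with (2.10) and (2.11), this proves (ii).

Now consider the actual trajectory. Fix $(S,x_S)$, so that $x$ has the stationary law $\pi^{S,x}$. Let $P$ be the transition operator. For functions $f_l$ with values in $[0,1]$,
$$E\Big[\prod_lf_l(y^l)\,\Big|\,x\Big]=(P^nf_1P^nf_2\cdots P^nf_D)(x).$$
Replace the operators $P^n$, one at a time, by the projection on constants. This changes the right side by at most $D\lambda^n\le DN^{-20}$ in $L^2(\pi^{S,x})$.

For each value of $(x_i,x_j)$, the variables $\xi_i,\xi_i',\xi_j,\xi_j'$ and their pairwise products are linear combinations of such products. The absolute values of the coefficients sum to $O(\ln^2N)$. Hence the first two conditional moments of $\hat G$ and $\hat L_t$ differ from those in the i.i.d. case by $O(N^{-16})$ in $L^2$. Since $\sigma^2\ge\tau/2$, the bounds (1)–(3) remain valid. ∎

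## 3 An integral formula for the product

In this section $x$ is fixed and the labels $U_i$ are random. Define the *arc*
$$S(a,t)=\{i:U_i\in[a,a+t)\}.$$
Apply the chain rule in the cyclic order starting from $a$, and integrate over $a$. This gives
$$I([k])=\int_0^1J(t)\,dt,\qquad J(t)=\sum_i\ell_i\big(S(U_i-t,t)\big).\tag{3.1}$$
In $J(t)$ every coordinate is evaluated at its own pinning. We compare $J(t)$ with $\int g(S(a,t))\,da$, where all coordinates share a pinning.

Expand $I(S)=\sum_{A\subseteq[k]}\hat I_t(A)\prod_{i\in A}(s_i-t)$. Then
$$L_t(S)=\sum_A|A|\,\hat I_t(A)\prod_{i\in A}(s_i-t),\qquad\sum_A\hat I_t(A)^2\sigma^{2|A|}\le(\beta k)^2.$$
For points $z_1,\dots,z_d$ of the circle put
$$j_d(z)=\sum_{i=1}^d\prod_{l\ne i}\big(1(z_l\in[z_i-t,z_i))-t\big).$$
Then $J(t)=\sum_{A\neq\emptyset}\hat I_t(A)\,j_{|A|}(U_A)$.

Let $\Pi$ be the orthogonal projection in $L^2$ which centres a function of $z_1,\dots,z_d$ in every variable. The $i$th term of $j_d$ is already centred in each $z_l$ with $l\ne i$. Its mean over $z_i$ is the corresponding term in the expansion of $\int g(S(a,t))\,da$. Consequently
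$$J(t)-\int_0^1g(S(a,t))\,da=\sum_{A\ne\emptyset}\hat I_t(A)\,(\Pi j_{|A|})(U_A).\tag{3.2}$$

We shall represent $j_d$ approximately by a signed mixture of product functions, using the same mixture for all $d$. Let $F=[b,b+u)$ with $u\le\min(t,1-t)$, and let $F^*=F\cup(F-t)$. For $z\in F^*$, let $v(z)\in[0,1)$ be the relative position of $z$ in its interval. Let $j_d^F$ be the sum of those terms of $j_d$ for which $z_i\in F$.

Call $(z_1,\dots,z_d)$ *regular* if at most $R$ of the points lie in $F^*$, and no two of their relative positions have the same first $H$ binary digits.

**3.3 Lemma.** *There are a random number $\gamma$ with $|\gamma|\lesssim H^R$ and a random function $\varphi:\mathbb R/\mathbb Z\to[0,1]$, equal to $1_{[b-t,b)}$ outside $F^*$, such that for every $d$ and every regular $z$,*
$$E\Big[\gamma\prod_{l=1}^d(\varphi(z_l)-t)\Big]=j_d^F(z).$$

*Proof.* Points outside $F^*$ contribute the same factors to both sides, so we may discard them. On $F^*$ write $\varphi=(1+\psi)/2$. Let $\chi=1$ on $F$ and $\chi=-1$ on $F-t$, and put
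$$e(z,z')=\chi(z)\operatorname{sgn}(v(z')-v(z)).$$
For $z'\in F$ and $v(z)\ne v(z')$ we have $1(z\in[z'-t,z'))=(1+e(z,z'))/2$. Expand both sides of the assertion into monomials in $\psi$ and $e$. We see that it is enough to arrange, for $0\le r\le R$ and regular $z_1,\dots,z_r\in F^*$,
$$E\Big[\gamma\prod_{l=1}^r\psi(z_l)\Big]=2T_r,\qquad T_r=\sum_{i=1}^r1_F(z_i)\prod_{l\ne i}e(z_l,z_i).\tag{3.4}$$

Let $v_n$ be the $n$th binary digit of $v$, and let $v_{<n}$ be the word formed by the preceding digits. Attach independent random signs $\eta$ to all binary words. If $v$ and $v'$ differ within the first $H$ digits, then
$$\operatorname{sgn}(v'-v)=\sum_{n=1}^HE\big[\eta(v_{<n})\eta(v'_{<n})\big]\,(v_n'-v_n).$$
The right side is the expectation of a sum of $2H$ products of a function of $v$ and a function of $v'$. Choose one of them at random. We obtain random functions $f,f'$, bounded by 1, with $e(z,z')=2H\,E[f(z)f'(z')]$.

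Fix $r\ge1$. Take independent copies $(f_l,f_l')$ for $l<r$, and put $f_r=1_F\prod_{l<r}f_l'$. With independent random signs $\zeta_l$, let $\bar f=r^{-1}\sum_{l\le r}\zeta_lf_l$. Summing over permutations $\omega$ of $[r]$, we get
$$E\Big[\prod_l\zeta_l\prod_l\bar f(z_l)\Big]=r^{-r}E\sum_\omega\prod_lf_l(z_{\omega(l)})=\frac{(r-1)!}{r^r(2H)^{r-1}}\,T_r .$$
Since Vandermonde matrices are invertible, there is a signed measure on $\{0,1/R,\dots,1\}$ whose $r$th moment is 1 and whose other moments of orders $0,\dots,R$ vanish. Put $\psi=y\bar f$, integrate over $y$ with respect to this measure, and attach the weight
$$\frac{2r^r(2H)^{r-1}}{(r-1)!}\prod_l\zeta_l .$$
This signed mixture satisfies (3.4) in degree $r$ and contributes zero in the other degrees $0,\dots,R$. Add the mixtures for $r=1,\dots,R$. Their total mass is $O(H^R)$, and normalization gives $(\gamma,\varphi)$. ∎

For $t,\theta\in[\tau,1-\tau]$, divide the circle into
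$$1/u=\big\lceil2D/((1-\theta)\sigma^2)\big\rceil$$
intervals $F$ of length $u$. For each $F$, take $(\gamma,\varphi)$ from Lemma 3.3, independently of $U$, and let $\bar\varphi=\int\varphi$. Given $\gamma,\varphi,U$, let $S_\varphi$ contain each $i$ independently with probability
$$t+\theta\big(\varphi(U_i)-\bar\varphi\big).\tag{3.5}$$
This number lies in $[0,1]$, because $|\bar\varphi-t|\le u\le(1-\theta)\min(t,1-t)$. After averaging over $U$, the set $S_\varphi$ has independent Bernoulli$(t)$ coordinates. The same is true of $S(a,t)$.

**3.6 Theorem.** *Put*
$$\Theta_1=\int_\tau^{1-\tau}\!\!\int_0^1\frac{G(S(a,t))}{1-t}\,da\,dt,\qquad\Theta_2=\int_\tau^{1-\tau}\!\!\int_0^1\frac{L_t(S(a,t))}{1-t}\,da\,dt,$$
$$\Theta_3=\int_\tau^{1-\tau}\!\!\int_\tau^{1-\tau}\sum_FE\big[\gamma L_t(S_\varphi)\mid U\big]\,\frac{d\theta}\theta\,dt .$$
*For every $x$ we have $E\big(I([k])-\Theta_1-\Theta_2-\Theta_3\big)^2\lesssim N^{-4}$.*

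*Proof.* Restricting (3.1) to $[\tau,1-\tau]$ changes it by at most $2\tau\beta k$. The sum $\Theta_1+\Theta_2$ is the integral of $g(S(a,t))$ over this range. Thus we must compare $\Theta_3$ with the integral of (3.2).

Since $\prod_l(\varphi(z_l)-\bar\varphi)=\Pi\prod_l(\varphi(z_l)-t)$, formula (3.5) gives
$$E[\gamma L_t(S_\varphi)\mid U]=\sum_{A\ne\emptyset}|A|\theta^{|A|}\hat I_t(A)\,\Pi\big(j^F_{|A|}+e^F_{|A|}\big)(U_A).\tag{3.7}$$
Here $e_d^F$ is the difference of the two sides in Lemma 3.3, so it vanishes at regular points. Terms with different $A$ are orthogonal as functions of $U$.

First omit the terms $e_d^F$. We have $\sum_Fj_d^F=j_d$, and $\int_\tau^{1-\tau}d\,\theta^{d-1}\,\mathrm d\theta$ is within $2k\tau$ of 1. Also $\|j_d\|_2\le d\sigma^{d-1}$. So summation over $F$ and integration over $\theta$ reproduce (3.2), with an error of $L^2$ norm $O(k^3\tau/\sigma)$. Its integral over $t$ is $O(N^{-2})$.

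Next we bound $e_d^F$. Pointwise,
$$|e_d^F(z)|\lesssim N\prod_{z_l\notin F^*}|1_{[b-t,b)}(z_l)-t| .$$
The square of one factor integrates to at most $\sigma^2$ outside $F^*$. The set $F^*$ has measure $\sigma^2\nu$, where $\nu=2u/\sigma^2\le(1-\theta)/D$. A union bound over the two ways of being irregular gives
$$\|e_d^F\|_2^2\lesssim N^2\sigma^{2d}(1+\nu)^d\Big[\frac{(d\nu)^{R+1}}{(R+1)!}+(d\nu)^22^{-H}\Big].$$
Now $\theta(1+\nu)\le1$, and $\theta^d(d(1-\theta))^r/r!\le1$ for every $r$. Therefore
$$\theta^d\|e_d^F\|_2\lesssim N\sigma^d\,(D^{-R}+2^{-H})^{1/2}\lesssim N^{-16}\sigma^d .$$
By orthogonality, these terms contribute $O(k^2N^{-16})=O(N^{-14})$ to (3.7) in $L^2$. There are $O(D/\tau^2)=O(N^{11})$ intervals $F$, and $\int d\theta/\theta\lesssim\ln N$. The total is $O(N^{-2})$. ∎

## 4 Proof of the Main Theorem

Suppose for the moment that $x\sim\pi$ exactly. All observations use fresh randomness.

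**The estimate $Y_1$.** At a point $(a,t)$, observe $O=\hat G(S(a,t))/(1-t)$ if $t\in[\tau,1-\tau]$, and put $O=0$ otherwise. By Theorem 2.9, $E(O-g(S(a,t)))^2\lesssim V(t)$ for all $t$.

Let $M=\lceil\sqrt{ND}\rceil$. Divide the range of $(a,t)$ into squares of side $1/M$, indexed by $c=(p,r)$ with $p\in\mathbb Z_M$ and $0\le r<M$. Put $c^-=(p+1,r-3)$ and $c^+=(p-1,r+3)$. Every arc from $c$ contains every arc from $c^-$ and is contained in every arc from $c^+$.

Make one pilot observation $O_c$ at a uniform point of each square, and let $g_c$ be the value of $g$ at that point. Set $O_c=g_c=\beta k$ if $r<0$, and $O_c=g_c=0$ if $r\ge M$. Define
$$d_c=|O_{c^-}-O_{c^+}|,\qquad n_c=1+\Big\lfloor M^2d_c\Big/\sum_{c'}d_{c'}\Big\rfloor,$$
with $0/0=0$. In each square $c$, make $n_c$ new observations at independent uniform points and average them. Let $Y_1$ be the mean of these $M^2$ averages. At most $3M^2$ observations are used in all.

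Given $x$, $U$ and the pilot, the mean of $Y_1$ does not depend on the pilot. By Theorem 2.9(1), it is within $O(N^{-6})$ of $\Theta_1$ in $L^2$.

To bound the variance, let $O_c'$ be a generic new observation in $c$, with corresponding value $g_c'$. Put
$$e_c=|O_c'-g_c'|+|O_{c^-}-g_{c^-}|+|O_{c^+}-g_{c^+}|+(g_c'-g_{c^-})_++(g_{c^+}-g_c')_+ .$$
Theorem 2.9(2), Lemma 2.5 and (2.4) give $\sum_cEe_c^2\lesssim M^2k\ln N$. By the triangle inequality,
$$|O_c'-O_{c^+}|\le d_c+e_c,\qquad d_c\le g_{c^-}-g_{c^+}+3e_c .$$
The sum of the differences $g_{c^-}-g_{c^+}$ telescopes and is at most $6M\beta k$. Hence
$$\sum_c\frac{d_c^2}{n_c}\le\frac1{M^2}\Big(\sum_cd_c\Big)^2\lesssim k^2+\sum_ce_c^2 .$$
The expected conditional variance of $Y_1$ is at most $M^{-4}\sum_cE[(O_c'-O_{c^+})^2/n_c]$. We conclude that
$$E(Y_1-\Theta_1)^2\lesssim\frac{k^2}{M^4}+\frac{k\ln N}{M^2}+N^{-12}\lesssim\frac{\varepsilon^2\ln N}D.\tag{4.1}$$

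**The estimates $Y_2$ and $Y_3$.** Let $\Lambda=\int_\tau^{1-\tau}dt/(t(1-t))\lesssim\ln N$. Draw $t$ and $\theta$ independently from the density $s\mapsto1/(\Lambda s(1-s))$ on $[\tau,1-\tau]$. Draw $a$ and $F$ uniformly, and then $\gamma$, $\varphi$ and $S_\varphi$. Let $Y_2$ and $Y_3$ be the averages of $\lceil ND^3\rceil$ copies, independent given $(x,U)$, of
$$\Lambda t\,\hat L_t(S(a,t))\qquad\text{and}\qquad\frac{\Lambda^2\sigma^2(1-\theta)}{u}\,\gamma\,\hat L_t(S_\varphi),$$
respectively. With $L_t$ in place of $\hat L_t$, the conditional means would be $\Theta_2$ and $\Theta_3$.

Both weights are $O(\Lambda^2DH^R)$ in absolute value. By Theorem 2.9(1), the conditional biases are therefore $O(N^{-5})$ in $L^2$. By Theorem 2.9(3) and Lemma 2.3,
$$E\hat L_t^2\lesssim\Lambda^{-1}\int_0^1(k+B(t))\,dt\lesssim k\ln N.$$
It follows that
$$E(Y_i-\Theta_i)^2\lesssim\frac{\Lambda^4D^2H^{2R}\,k\ln N}{ND^3}+N^{-10}\lesssim\frac{\varepsilon^2(\ln N)^{2R+5}}D,\qquad i=2,3.\tag{4.2}$$

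**The median.** Since $D\ge N^\delta$ and $1/N\le\varepsilon^2$, Theorem 3.6, (4.1) and (4.2) imply, for large $N$,
$$E\big(Y_1+Y_2+Y_3-I([k])\big)^2\le\varepsilon^2/40 .$$
By Chebyshev's inequality, $|\ln(Z_l/Z)|\le\varepsilon/2$ with probability at least $9/10$. On this event $|Z_l/Z-1|\le\varepsilon$.

In the algorithm, $x$ is obtained after a burn-in of $n_0$ steps. Since $\pi(x^0)\ge\mu^k$, assumption (B) puts its law within $\lambda^{n_0}\mu^{-k/2}$ of $\pi$ in total variation. This is at most $1/10$ for some $n_0=O(\varrho k)$. Thus each $Z_l$ fails with probability at most $1/5$. By Hoeffding's inequality, the median of an odd number $m\ge6\ln\alpha^{-1}$ of runs fails with probability at most $\alpha$.

One run makes $O(ND^3)$ observations. Each records $D$ states and takes $O(\varrho D\ln N)$ steps. Including the burn-in, a run takes $O(\varrho N^{1+5\delta})$ steps and evaluates $w$ and the $c_i$ at $O(N^{1+4\delta})$ states. This proves the Main Theorem. ∎

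## 5 Proof of the lower bound

We use a product of small random blocks, as in the lower bound of [7] for log-concave densities. Let $d=\lceil2\log_2(50k/\varepsilon)\rceil$ and $K=\lfloor k/d\rfloor$. If $C$ is large, then $K\ge32$. Form $K$ disjoint blocks of $d$ coordinates and put
$$w(y)=\prod_{j=1}^Kw_j(y^{(j)}),$$
where $y^{(j)}$ is the restriction of $y$ to block $j$. All entries of the tables $w_j$ are independent, equal to 2 with probability $p$ and to 1 otherwise. Then (A) holds with $\mu=1/3$. Each chain draws an exact sample with probability $1/\varrho$ and otherwise stays put, so (B) holds.

The average of one table has standard deviation at most $2^{-d/2}/2$, and $\ln$ is 1-Lipschitz on $[1,2]$. Hence
$$E\,|\ln Z-k\ln2-K\ln(1+p)|\le\varepsilon/100 .$$
This deviation exceeds $0.8\varepsilon$ with probability at most $1/80$.

Take $p_0=1/2$ and $p_1=1/2+8\varepsilon/K$. The two values of $K\ln(1+p)$ differ by more than $4.5\varepsilon$. Relative precision $\varepsilon\le1/2$ determines $\ln Z$ within $1.4\varepsilon$. So the algorithm distinguishes $p_0$ from $p_1$ with probability at least $0.73$.

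An exact sample from a pinned block can be simulated by rejection, using at most two table entries on average. The conditional probabilities in that block require $d$ more entries. Thus an algorithm with $n$ steps can be simulated by reading at most $3k(1+n/\varrho)$ entries on average.

Each new entry contributes $O(\varepsilon^2/K^2)$ to the relative entropy between the two experiments, with a universal constant. By the chain rule and Pinsker's inequality,
$$1+n/\varrho\ge c'\,k/(\varepsilon^2d^2)$$
for a universal $c'>0$. If $C$ is large, the right side is at least 2. Theorem 1.1 follows. ∎
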